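\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}

\title{Applying an arbitrary Toeplitz-dot-Hankel matrix\\ in $\bigO(N^{1.85})$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every complex $(N+1)\times(N+1)$ Hankel matrix, whatever its rank, is an exact sum of $\bigO(N^{0.85})$ diagonally-scaled Toeplitz matrices, and almost every one needs $\Omega(N^{0.42})$ of them. We construct the terms from the addition formula for theta functions in $\bigO(\log N)$ variables. As a result, the Hadamard product of any Toeplitz matrix with any Hankel matrix can be applied to a vector in $\bigO(N^{1.85})$ complex arithmetic operations, setup included. The algorithm uses the fast Fourier transform and no fast matrix multiplication. The same construction counts the four-term arithmetic progressions in a subset of $\{0,\ldots,N\}$ in $\bigO(N^{1.9})$ bit operations. The bounds are asymptotic and their constants are large.
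\end{abstract}

\section{Introduction}
Entrywise products of Toeplitz and Hankel matrices arise when a polynomial is converted from one orthogonal basis to another. With $T_{jk}=t_{j-k}$ and $H_{jk}=h_{j+k}$, the basic task is to compute
\begin{equation}
\big((T\circ H)\underline v\big)_j=\sum_{k=0}^N t_{j-k}\,h_{j+k}\,v_k,\qquad 0\le j\le N.
\label{eq:task}
\end{equation}
Either factor alone can be applied in $\bigO(N\log N)$ operations by the fast Fourier transform (FFT). Townsend, Webb, and Olver~\cite{TWO} observed that for the classical conversions $H$ has numerical rank $\bigO(\log N)$, and they evaluated~\eqref{eq:task} with one Toeplitz product for each rank one term. They also remarked that they knew of no fast method for general $T$ and $H$. That is the case considered here.

Their method needs less than low rank. Suppose that
\begin{equation}
H=\sum_{r=1}^K D_r\,T_r\,D_r',\qquad D_r,D_r'\text{ diagonal},\quad T_r\text{ Toeplitz}.
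\label{eq:format}
\end{equation}
Then $T\circ H=\sum_r D_r(T\circ T_r)D_r'$, and each $T\circ T_r$ is Toeplitz, so~\eqref{eq:task} costs $\bigO(KN\log N)$ operations. An example shows that $K$ can be far below the rank. For $0<\rho<1$ the Hankel matrix with entries $\rho^{(j+k)^2}$ is nonsingular, yet it has $K=1$ because
\begin{equation}
\rho^{(j+k)^2}=\rho^{2j^2}\,\rho^{-(j-k)^2}\,\rho^{2k^2}.
\label{eq:chirp}
\end{equation}
This is the identity behind Bluestein's FFT~\cite{Bluestein}.

In this paper we prove that \emph{every} Hankel matrix satisfies~\eqref{eq:format} with $K=\bigO(N^{0.85})$, and that~\eqref{eq:task} can be computed from $t$, $h$, and $\underline v$ in $\bigO(N^{1.85})$ operations (see Corollary~\ref{cor:TH}). No smoothness, decay, or positivity is assumed. We count exact complex arithmetic operations, with roots of unity and a finite list of constants available. In fixed-point arithmetic, $\bigO(\log(N/\epsilon))$ bits give an accuracy of $\epsilon$ for bounded data. We also show that $K=\Omega(N^{0.42})$ for almost every $H$ (see Theorem~\ref{thm:lower}). Thus the worst-case value of $K$ lies between two powers of $N$ with exponents strictly between $0$ and $1$.

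Two earlier approaches apply to general data. (1) Dvir and Liu~\cite{DL} write any Toeplitz matrix as a sparse matrix plus one of slightly reduced rank. For fixed matrices, their bounds save a subpolynomial factor in~\eqref{eq:task}. (2) A sum over four linear forms in two variables can be rewritten as a count of tetrahedra in a hypergraph on $\bigO(\sqrt N)$ vertices. Dudek et al.~\cite{Dudek} give this reduction for four-term progressions, whose detection they conjectured to need quadratic time. The recent hyperclique algorithms~\cite{ALPPW,Chan,Fischer} refute that conjecture, so the existence of \emph{some} exponent below $2$ is not new. Fischer~\cite{Fischer} proves the exponent $3.99999$ for tetrahedra and indicates that the best matrix multiplication bounds give $3.9583$. The reduction halves these to $1.999995$ and about $1.979$, which is the smallest previous value that we are aware of. We obtain $1.85$ for~\eqref{eq:task} and $1.9$ for progressions. To match these through the reduction, one would need tetrahedron exponents of $3.7$ and $3.8$.

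The idea is to use~\eqref{eq:chirp} in many dimensions. Put $N\approx30^n$ and regard each index as the image of a point of $\Z^n$. On each parity class of $\Z^n$ take a Gaussian times a polynomial of degree $4.5n$, and sum over the points with the same image. This gives a space of symbols of dimension about $27.1^n$. The addition formula for theta functions, combined with Hermite interpolation at three nodes, represents each of these symbols with only about $16.2^n$ terms. Any symbol is a sum of about $(30/27.1)^n$ translated and modulated members of the space. In total there are fewer than $18^n\approx N^{0.85}$ terms. Figure~\ref{fig:outline} summarizes the algorithm.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\textwidth}{
{\bf Computing $(T\circ H)\underline v$ for arbitrary $T$ and $H$.}\\[5pt]
\begin{tabular}{llc}
 & & {\bf Cost}\\
1. & Expand one symbol in shifted theta symbols (Section~\ref{sec:span}) & $\bigO(N^{1.85})$\\
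2. & Split their polynomials along three directions (Section~\ref{sec:split}) & $\bigO(N^{1.85})$\\
3. & Periodize the pieces to obtain~\eqref{eq:format} (Section~\ref{sec:theta}) & $\bigO(N^{1.85})$\\
4. & Apply the resulting terms to $\underline v$ by the FFT and add & $\bigO(N^{1.85})$
\end{tabular}}}
\caption{The four steps of the algorithm. None of them involves an approximation.}
\label{fig:outline}
\end{figure}

Several ingredients come from elsewhere. The addition formula is classical~\cite{Mumford}. Splitting $P(a+b)$ according to which argument has low degree is the lemma of Croot, Lev, and Pach~\cite{CLP}, which Dvir and Edelman~\cite{DE} applied to matrix rigidity. Recovering a polynomial from its derivatives at several points of a line is the device of Woodruff and Yekhanin~\cite{WY}. The new step is to transfer the three-point splitting to ordinary one-dimensional convolutions, using theta functions to do so at a cost smaller than the gain.

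Section~\ref{sec:theta} gives the addition formula, and Section~\ref{sec:split} uses it to decompose a theta symbol. Section~\ref{sec:span} shows that a few shifted copies of the theta symbols span all symbols. Section~\ref{sec:algorithm} assembles the algorithm. Section~\ref{sec:other} treats progressions and other slopes, and Section~\ref{sec:lower} proves the lower bound.

\section{An addition formula for periodized Gaussians}\label{sec:theta}
Reversing the order of the columns exchanges Toeplitz and Hankel matrices. It is therefore enough to write a Toeplitz matrix as a sum of diagonally-scaled Hankel matrices. We call a kernel \emph{simple} if it has the form
\[
x(j)\,y(k)\,w(j+k).
\]
To cover progressions as well, we decompose $f(\beta j-\alpha k)$, where $\alpha$ and $\beta$ are fixed coprime positive integers. The Toeplitz case is $\alpha=\beta=1$. Throughout,
\[
\gamma=\alpha+\beta,\qquad (m_1,m_2,m_3)=(\alpha,\beta,\gamma),\qquad m=\alpha\beta\gamma.
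\]
The $m_i$ are pairwise coprime and $m$ is even.

We first work on a finite group. Take a prime $M>m$, a surjective homomorphism $\phi_0:\Z^\nu\to\Z/M$, and a number $0<\rho<1$. These are chosen in Section~\ref{sec:span} and do not depend on $N$. For an integer $L\geq1$ put $n=\nu L$ and $G=(\Z/M)^L$. Let $\phi:\Z^n\to G$ apply $\phi_0$ to each of $L$ blocks of $\nu$ coordinates. All functions on $\Z^n$ below have polynomial growth, so all series converge absolutely. For $s>0$ define the periodization
\[
[F]_s(j)=\sum_{\phi(a)=j}F(a)\rho^{s|a|^2},\qquad j\in G,
\]
where $|\cdot|$ is the Euclidean norm. For $\kappa\in(\Z/\gamma)^n$ let $1_\kappa$ be the indicator of that residue class, and put $\Theta_\kappa=[1_\kappa]_{\alpha\beta}$. Since $\gamma$ is invertible on $G$, every class meets every fiber of $\phi$. Hence $\Theta_\kappa>0$ everywhere.

For $a,b\in\Z^n$ we always write $c=a+b$ and $z=\beta a-\alpha b$. The analogue of~\eqref{eq:chirp} is
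\begin{equation}
\beta\gamma|a|^2+\alpha\gamma|b|^2=\alpha\beta|c|^2+|z|^2.
\label{eq:parallelogram}
\end{equation}
To a function $W(a,b)$ we associate the following kernels on $G\times G$:
\[
\Sigma_\kappa(W)(j,k)=\sum_{\substack{\phi(a)=j,\ \phi(b)=k\\ a+b\equiv\kappa\ (\mathrm{mod}\ \gamma)}}W(a,b)\,\rho^{\beta\gamma|a|^2+\alpha\gamma|b|^2},
\qquad
\langle W\rangle(j,k)=\sum_\kappa\frac{\Sigma_\kappa(W)(j,k)}{\Theta_\kappa(j+k)}.
\]

\begin{lemma}\label{lem:addition}
For functions $E$ and $F$ on $\Z^n$ of polynomial growth,
\[
\Sigma_\kappa\big(E(c)F(z)\big)(j,k)=[E1_\kappa]_{\alpha\beta}(j+k)\;[F1_{\beta\kappa}]_1(\beta j-\alpha k).
\]
\end{lemma}
\begin{proof}
We have $z=\beta c-\gamma b$. Thus $(a,b)\mapsto(c,z)$ is a bijection from $\Z^{2n}$ onto the pairs with $z\equiv\beta c\pmod\gamma$. The same linear map is a bijection of $G^2$. So the conditions $\phi(a)=j$, $\phi(b)=k$ are equivalent to $\phi(c)=j+k$, $\phi(z)=\beta j-\alpha k$. By~\eqref{eq:parallelogram}, the sum factors into one over $c\equiv\kappa$ and one over $z\equiv\beta\kappa$.
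\end{proof}

The next lemma shows that $\langle\cdot\rangle$ carries identities on $\Z^n$ to identities on $G$, multiplying the number of terms by $\gamma^n$.

\begin{lemma}\label{lem:transfer}
For functions on $\Z^n$ of polynomial growth, the following hold.
\begin{enumerate}
\item[(a)] $\langle F(z)\rangle(j,k)=[F]_1(\beta j-\alpha k)$.
\item[(b)] $\langle X(a)Y(b)\rangle$ is a sum of $\gamma^n$ simple kernels.
\item[(c)] If $F(z)=\sum_{r=1}^R X_r(a)Y_r(b)$ for all $a,b$, then $\langle E(c)F(z)\rangle$ is a sum of $R\gamma^n$ simple kernels for every $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $E=1$ in Lemma~\ref{lem:addition} and note that $\beta\kappa$ runs through all classes modulo $\gamma$.

Let $\chi$ range over the characters of $(\Z/\gamma)^n$. By orthogonality, any functions $u_\kappa$ on $G$ satisfy
\begin{equation}
\sum_\kappa u_\kappa(j+k)\,\Sigma_\kappa\big(X(a)Y(b)\big)(j,k)
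=\sum_\chi[X\chi]_{\beta\gamma}(j)\,[Y\chi]_{\alpha\gamma}(k)\,w_\chi(j+k),
\label{eq:explicit}
\end{equation}
where $w_\chi=\gamma^{-n}\sum_\kappa\overline{\chi(\kappa)}\,u_\kappa$. Taking $u_\kappa=1/\Theta_\kappa$ proves (b).

For (c), compare Lemma~\ref{lem:addition} for $E$ with the same lemma for the constant $1$. This gives
\[
\langle E(c)F(z)\rangle(j,k)=\sum_\kappa u_\kappa(j+k)\,\Sigma_\kappa\big(F(z)\big)(j,k),\qquad u_\kappa=\frac{[E1_\kappa]_{\alpha\beta}}{\Theta_\kappa^2}.
\]
Now apply~\eqref{eq:explicit} to each $X_r(a)Y_r(b)$.
\end{proof}

\section{A short decomposition for theta symbols}\label{sec:split}
Fix positive rationals $\mu_1,\mu_2,\mu_3$ with sum $\mu\ge1$, and assume that each $\mu_i\nu$ is an integer. Put $g(x)=(1+x)^{1+x}/x^x$. We use the standard estimates
\begin{equation}
\frac{g(x)^p}{p+xp+1}\le\binom{p+xp}{p}\le g(x)^p,
\qquad
ex\le g(x)\le e\left(x+\tfrac12\right),
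\label{eq:g}
\end{equation}
where $p$ and $xp$ are positive integers. The second pair follows from $\log g(x)=1+\int_x^{x+1}\log y\,dy$. The two numbers that determine the exponent are
\begin{equation}
q=3m\left(\mu+\tfrac12\right),\qquad
\theta=\frac{\gamma}{g(\mu)}\,\max_{1\le i\le3}\frac{g(\mu_i)}{m_i}.
\label{eq:qtheta}
\end{equation}

Let $\mathcal P_0$ be the space of polynomials of degree at most $\mu\nu$ in $\nu$ variables. Let $\mathcal Q_0$ be the space of functions on $\Z^\nu$ that agree with a member of $\mathcal P_0$ on each residue class modulo $m$. By~\eqref{eq:g},
\begin{equation}
\frac{(m\,g(\mu))^\nu}{\nu+\mu\nu+1}\le\dim\mathcal Q_0=m^\nu\binom{\nu+\mu\nu}{\nu}\le q^\nu.
\label{eq:dimQ}
\end{equation}
Put $\mathcal P=\mathcal P_0^{\otimes L}$ and $\mathcal Q=\mathcal Q_0^{\otimes L}$. A \emph{theta symbol} is a function $[F]_1$ with $F\in\mathcal Q$.

\subsection{Splitting a polynomial along three directions}
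Homogeneous polynomials of degree $s$ are spanned by $s$th powers of integer linear forms. Choose a basis of $\mathcal P_0$ made of such powers, and let $\mathcal B$ be the product basis of $\mathcal P$. Each $B\in\mathcal B$ is homogeneous. By the binomial theorem in each block, $B(z)$ is a sum of at most
\[
R=(\mu\nu+1)^L
\]
products $X(a)Y(b)$. Define linear maps $D_B:\mathcal P\to\mathcal P$ by the Taylor expansion
\[
P(y+z)=\sum_{B\in\mathcal B}B(z)\,(D_BP)(y).
\]
Let $\mathcal B_i$ consist of the $B\in\mathcal B$ of total degree at most $\mu_in$. They are linearly independent, so~\eqref{eq:g} gives $\#\mathcal B_i\le g(\mu_i)^n$.

\begin{lemma}\label{lem:split}
For each $P\in\mathcal P$ there are $p_{i,B}\in\mathcal P$ such that
\[
P(z)=\sum_{B\in\mathcal B_1}p_{1,B}(a)B(z)+\sum_{B\in\mathcal B_2}p_{2,B}(b)B(z)+\sum_{B\in\mathcal B_3}p_{3,B}(c)B(z).
\]
\end{lemma}
\begin{proof}
Take the nodes $\tau_1=1/\alpha$, $\tau_2=-1/\beta$, and $\tau_3=0$. The three points $c+\tau_iz$ are $\gamma a/\alpha$, $\gamma b/\beta$, and $c$.

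Let $P_d$ be the homogeneous part of $P$ of degree $d\le\mu n$. The polynomial $\tau\mapsto P_d(c+\tau z)$ has degree at most $d$, and its coefficient of $\tau^d$ is $P_d(z)$. So $P_d(z)$ equals its divided difference at any $d+1$ nodes, counted with multiplicity. Since $d+1\le\sum_i(\mu_in+1)$, we may take these nodes from $\tau_1,\tau_2,\tau_3$, using $\tau_i$ at most $\mu_in+1$ times.

The divided difference is a linear combination of the Taylor coefficients at $\tau_i$ of orders $s\le\mu_in$. Its weights $\omega_{i,d,s}$ are rational and depend only on the nodes and multiplicities. The Taylor coefficient of order $s$ at $\tau_i$ is
\[
\sum_{\deg B=s}B(z)\,(D_BP_d)(c+\tau_iz).
\]
The claim therefore holds with
\begin{equation}
p_{i,B}(y)=\Big(D_B\sum_d\omega_{i,d,\deg B}\,P_d\Big)(\gamma y/m_i).
\label{eq:piB}
\end{equation}
\end{proof}

\subsection{Counting and computing the terms}
A Kronecker product of $L$ matrices, each at most $M\times M$, can be applied one factor at a time in $\bigO(LM^L)$ operations. Here and below, implied constants may depend on $M$ and $\nu$ but not on $L$.

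\begin{theorem}\label{thm:theta}
For $F\in\mathcal Q$, the kernel $[F]_1(\beta j-\alpha k)$ on $G\times G$ is a sum of at most
\[
K_0=3(\mu\nu+1)^L\big(m\,g(\mu)\,\theta\big)^n
\]
simple kernels. If $M\ge q^\nu$, their factors can be computed from the coefficients of $F$ in $\bigO(K_0LM^L)$ operations.
\end{theorem}
\begin{proof}
Write $F=\sum_\psi\psi P_\psi$, where $\psi$ runs over the characters of $(\Z/m)^n$ and $P_\psi\in\mathcal P$. Apply Lemma~\ref{lem:split} to each $P_\psi$. In the $i$th of the three sums, factor $\psi=\psi'\psi''$, with $\psi'$ a character modulo $m/m_i$ and $\psi''$ a character modulo $m_i$. We have
\[
z\equiv\beta a\pmod\alpha,\qquad z\equiv-\alpha b\pmod\beta,\qquad z\equiv\beta c\pmod\gamma.
\]
Thus $\psi''(z)$ is a function of $a$, of $b$, or of $c$, according as $i=1$, $2$, or $3$. The sum over $\psi''$ can then be absorbed in the coefficient. With $(\ell_1,\ell_2,\ell_3)=(a,b,c)$, we obtain
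\begin{equation}
F(z)=\sum_{i=1}^3\ \sum_{B\in\mathcal B_i}\ \sum_{\psi'\bmod m/m_i}E_{i,B,\psi'}(\ell_i)\,\psi'(z)B(z),\qquad E_{i,B,\psi'}\in\mathcal Q.
\label{eq:grouped}
\end{equation}

Since $\psi'(z)=\psi'(\beta a)\psi'(-\alpha b)$, each $\psi'(z)B(z)$ is a sum of at most $R$ products $X(a)Y(b)$. Apply $\langle\cdot\rangle$ to~\eqref{eq:grouped}. By Lemma~\ref{lem:transfer}(a), the left side becomes the required kernel. Each summand on the right becomes at most $R\gamma^n$ simple kernels, by part (b) when $i=1,2$ and by part (c) when $i=3$. Their total number is at most
\[
R\gamma^n\sum_{i=1}^3\big(m\,g(\mu_i)/m_i\big)^n\le K_0.
\]

We now count operations. The weights $\omega_{i,d,s}$ take time polynomial in $L$, which is negligible. By~\eqref{eq:piB}, the coefficients of one function $E=E_{i,B,\psi'}$ are obtained from those of $F$ by a selection, a diagonal scaling, and a Kronecker product. By~\eqref{eq:dimQ} this costs $\bigO(LM^L)$ operations.

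The functions $X$, $Y$, $\chi$, $1_\kappa$, and the Gaussian weights are all products over the $L$ blocks. Hence the maps that take $E$ to $[EX\chi]_{\beta\gamma}$, to $[EY\chi]_{\alpha\gamma}$, and to $[E1_\kappa]_{\alpha\beta}$ are Kronecker products of matrices from a fixed finite list. The periodizations that do not involve $E$, including $\Theta_\kappa$, are Kronecker products of vectors from such a list. Each of these arrays costs $\bigO(LM^L)$ operations. Finally, all $\gamma^n$ arrays $w_\chi$ in~\eqref{eq:explicit} come from one Fourier transform in $\kappa$, which costs $\bigO(\gamma^nLM^L)$ operations. So the cost is $\bigO(LM^L)$ for each simple kernel.
\end{proof}

\section{Expanding an arbitrary symbol}\label{sec:span}
In this section $L=1$. We choose $M$, $\phi_0$, and $\rho$ so that the space
\[
V=\{[F]_1:F\in\mathcal Q_0\}\subset\C^M
\]
has nearly the dimension of $\mathcal Q_0$. We then span $\C^M$ by a few shifted copies of $V$.

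\subsection{Periodization loses little dimension}
\begin{lemma}\label{lem:dimension}
Let $\nu$ be sufficiently large and let $M$ be a prime with $q^\nu\le M\le2q^\nu$. There are a surjective $\phi_0$ and a rational $\rho\in(0,1)$ such that
\[
\dim V\ge\frac{\dim\mathcal Q_0}{2(\nu+1)}.
\]
\end{lemma}
\begin{proof}
We first construct interpolation points for $\mathcal Q_0$. List the integers as $0,1,-1,2,-2,\ldots$ and cut the list into consecutive groups of $m$, numbered from $0$. Every initial segment of the list is an interval, so every group is a complete residue system modulo $m$. Let $w(y)$ be the number of the group that contains $y$, and put
\[
S=\{z\in\Z^\nu:w(z_1)+\cdots+w(z_\nu)\le\mu\nu\}.
\]
Then $\#S=\dim\mathcal Q_0$. Fix a residue class in $(\Z/m)^\nu$, and let $y_{l,i}$ be the member of group $i$ that has the $l$th residue. The Newton polynomials
\[
\prod_{l=1}^\nu\prod_{i<w_l}(z_l-y_{l,i}),\qquad w_1+\cdots+w_\nu\le\mu\nu,
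\]
have a triangular evaluation matrix with nonzero diagonal on the points of $S$ in that class. Hence $\mathcal Q_0$ interpolates arbitrary data on $S$.

Next we show that many points of $S$ are short. Put $p=m/2$. Group $w$ consists of the integers $-i$ and $i+1$ with $pw\le i<p(w+1)$. The mean of their squares is
\[
p^2\left(w^2+w+\tfrac13\right)+\tfrac16\le p^2\left(w^2+w+\tfrac12\right).
\]
For $z$ uniform in $S$, Vandermonde's convolution gives
\[
\mathbb E\binom{w(z_l)}{s}=\binom{\nu+\mu\nu}{\nu+s}\Big/\binom{\nu+\mu\nu}{\nu}\le\mu^s.
\]
Since $w^2+w=2\binom w2+2w$, it follows that
\[
\mathbb E\,z_l^2\le\sigma^2,\qquad \sigma^2=\tfrac12m^2\left(\mu+\tfrac12\right)^2.
\]
Let $A=\{z\in\Z^\nu:|z|^2\le(\nu+1)\sigma^2\}$. Markov's inequality gives $\#(S\cap A)\ge\#S/(\nu+1)$.

As $\sigma\ge1$, Poisson summation gives $\sum_{y\in\Z}e^{-y^2/(2\sigma^2)}\le1.001\,\sigma\sqrt{2\pi}$. Using $1.001\sqrt{\pi e}<2.93$, we find for large $\nu$ that
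\[
\#A\le e^{(\nu+1)/2}\Big(\sum_{y\in\Z}e^{-y^2/(2\sigma^2)}\Big)^\nu
\le\sqrt e\,\Big(2.93\,m\big(\mu+\tfrac12\big)\Big)^\nu\le\frac M2.
\]

Now choose a homomorphism $\phi_0:\Z^\nu\to\Z/M$ uniformly at random. For large $\nu$ the points of $A$ are distinct modulo $M$, so any two have the same image with probability $1/M$. Call a point of $S\cap A$ \emph{isolated} if no other point of $A$ has the same image. Each point is isolated with probability at least $1/2$. Fix $\phi_0$ for which the set $S'$ of isolated points satisfies $\#S'\ge\#S/(2(\nu+1))$. This $\phi_0$ is nonzero and hence surjective.

A point $z\in S'$ is strictly shorter than every other point of its fiber. Therefore
\[
\lim_{\rho\to0}\rho^{-|z|^2}[F]_1(\phi_0(z))=F(z),\qquad F\in\mathcal Q_0,\quad z\in S'.
\]
The limiting linear map $\mathcal Q_0\to\C^{S'}$ is onto. So the map on the left is onto for all sufficiently small $\rho$, and then $\dim V\ge\#S'$.
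\end{proof}

\subsection{A few shifts span the whole space}
A \emph{shift} is one of the $M^2$ unitary maps
\[
(Uf)(y)=e^{2\pi \mathrm i\xi y/M}f(y-y_0),\qquad \xi,y_0\in\Z/M.
\]
The following averaging argument is standard. It is the reason that only the dimension of $V$ matters.

\begin{lemma}\label{lem:shifts}
For a nonzero subspace $V\subset\C^M$ there are $J\le1+(M/\dim V)\log M$ shifts such that $U_1V+\cdots+U_JV=\C^M$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$. Averaging $U\Pi U^*$ over $\xi$ removes its off-diagonal entries, and averaging over $y_0$ makes its diagonal constant. So its mean is $(\dim V/M)I$.

Let $\Pi'$ be the projection onto the orthogonal complement of the spaces chosen so far. Adding $UV$ lowers the dimension of this complement by
\[
\operatorname{rank}(\Pi'U\Pi)\ge\|\Pi'U\Pi\|_F^2=\operatorname{tr}(\Pi'U\Pi U^*).
\]
For some $U$ this is at least $(\dim V/M)\operatorname{rank}\Pi'$. After $J$ such choices the complement has dimension at most $M\exp(-J\dim V/M)$. This is less than $1$ once $J>(M/\dim V)\log M$.
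\end{proof}

\section{The matrix-vector product}\label{sec:algorithm}
We can now return to ordinary matrices.

\begin{theorem}\label{thm:main}
Fix coprime positive integers $\alpha,\beta$ and positive rationals $\mu_1,\mu_2,\mu_3$ with sum at least $1$. Define $q$ and $\theta$ by~\eqref{eq:qtheta}, and let $\eta>\log(q\theta)/\log q$. For every complex sequence $f$ there is an identity
\[
f(\beta j-\alpha k)=\sum_{r=1}^Kx_r(j)\,y_r(k)\,w_r(j+k),\qquad0\le j,k\le N,
\]
with $K=\bigO(N^\eta)$. All its factors can be computed from $f$ in $\bigO(N^{1+\eta})$ operations.
\end{theorem}
\begin{proof}
Take $\nu$ large, with every $\mu_i\nu$ an integer, and choose $M$, $\phi_0$, and $\rho$ as in Lemma~\ref{lem:dimension}. In this proof $C$ denotes constants that do not depend on $\nu$. By~\eqref{eq:dimQ} and Lemma~\ref{lem:shifts}, there are
\[
J\le C\nu^3\left(\frac{q}{m\,g(\mu)}\right)^\nu
\]
shifts $U_i$ and fixed linear maps $R_i:\C^M\to\mathcal Q_0$ such that $\tilde f=\sum_iU_i[R_i\tilde f]_1$ for every $\tilde f\in\C^M$. Take the $L$th Kronecker power of this identity. It writes any function $\tilde f$ on $G$ as a sum of $J^L$ translated and modulated theta symbols. The coefficients of each cost $\bigO(LM^L)$ operations.

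Modulating a symbol multiplies its kernel by a function of $j$ and a function of $k$. Translating it by $y_0$ replaces $j$ by $j-\beta^{-1}y_0$. Both operations preserve simple kernels. By Theorem~\ref{thm:theta}, $\tilde f(\beta j-\alpha k)$ is therefore a sum of at most
\[
J^LK_0\le3\big(C\nu^4(q\theta)^\nu\big)^L
\]
simple kernels on $G\times G$, computed in $\bigO(J^LK_0LM^L)$ operations.

It remains to pass from $G$ to the integers. Put $Q=\lfloor M/\gamma\rfloor$, and let $L$ be the least positive integer with $Q^L>N$. Write $\hat j\in\{0,\ldots,Q-1\}^L$ for the base $Q$ digits of $j$. The entries of $\beta\hat j-\alpha\hat k$ lie in a fixed interval of at most $M$ integers. Its residue in $G$ therefore determines $\beta j-\alpha k$. So we may define $\tilde f$ on $G$ such that
\[
\tilde f(\beta\hat j-\alpha\hat k)=f(\beta j-\alpha k),\qquad 0\le j,k\le N.
\]
This expresses $f(\beta j-\alpha k)$ as a sum of kernels $x(\hat j)y(\hat k)w(\hat j+\hat k)$.

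Because of carries, $\hat j+\hat k$ is not yet a function of $j+k$. Split $\{0,\ldots,Q-1\}$ into two intervals of at most $\lceil Q/2\rceil$ integers. Partition the rows, and also the columns, into $2^L$ sets according to the interval that contains each digit. On each of the $4^L$ resulting submatrices, every entry of $\hat j+\hat k$ lies in a known interval of at most $Q$ integers. The integer $j+k$ then determines these entries one at a time, starting from the least significant. Multiplying by the indicators of the row and column sets turns each kernel into $4^L$ simple kernels in the integers $j$ and $k$.

We have obtained $K\le3(C\nu^4(q\theta)^\nu)^L$ terms, at a cost of $\bigO(LM^L)$ times this bound. Since $Q^{L-1}\le N$, the bound is $\bigO(N^{\eta_1})$ and $M^L=\bigO(N^{\eta_2})$, where
\[
\eta_1=\frac{\log\big(C\nu^4(q\theta)^\nu\big)}{\log Q},\qquad\eta_2=\frac{\log M}{\log Q}.
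\]
As $\nu\to\infty$ we have $\log Q=\nu\log q+\bigO(1)$. Hence $\eta_1\to\log(q\theta)/\log q$ and $\eta_2\to1$. Fixing $\nu$ so that $\eta_1+\eta_2<1+\eta$ completes the proof.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
$(\alpha,\beta,\gamma)$ & $(\mu_1,\mu_2,\mu_3)$ & $g(\mu_1),g(\mu_2),g(\mu_3)\le$ & $g(\mu)\ge$ & $q$ & $\theta<$\\[2pt]
\hline
\rule{0pt}{13pt}$(1,1,2)$ & $(1,\,1,\,2.5)$ & $4,\ 4,\ 8.12$ & $13.56$ & $30$ & $0.6$\\
$(3,1,4)$ & $(2.4,\,0.5,\,3.35)$ & $7.85,\ 2.60,\ 10.44$ & $18.33$ & $243$ & $0.572$\\
\hline
\end{tabular}
\caption{Parameters in~\eqref{eq:qtheta} for Toeplitz-dot-Hankel matrices (first row) and four-term progressions (second row).}
\label{tab:parameters}
\end{table}

\begin{corollary}\label{cor:TH}
Every complex $(N+1)\times(N+1)$ Hankel matrix $H$ has a decomposition~\eqref{eq:format} with $K=\bigO(N^{0.85})$. For every Toeplitz matrix $T$ and vector $\underline v$, the product $(T\circ H)\underline v$ can be computed in $\bigO(N^{1.85})$ operations, including the construction of~\eqref{eq:format}.
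\end{corollary}
\begin{proof}
The first row of Table~\ref{tab:parameters} gives
\[
\frac{\log(q\theta)}{\log q}<\frac{\log18}{\log30}<0.8499.
\]
Apply Theorem~\ref{thm:main} with $\eta=0.8499$ to $f(y)=h_{y+N}$, and replace $k$ by $N-k$. This gives
\[
h_{j+k}=\sum_rx_r(j)\,y_r(N-k)\,w_r(N+j-k),
\]
which is~\eqref{eq:format}. The $K$ Toeplitz products cost $\bigO(N^{1.8499}\log N)$ operations.
\end{proof}

\subsection{Finite precision}\label{sec:precision}
For any fixed parameters in Theorem~\ref{thm:main}, consider the computation of $\sum_kf(\beta j-\alpha k)h(j+k)v_k$ from data of modulus at most $1$. It passes through three kinds of stages.
\begin{enumerate}
\item There are $\bigO(\log N)$ linear stages of bounded $\infty$-norm, namely the Kronecker factors and the FFT butterflies.
\item There are $\bigO(1)$ linear stages of $\infty$-norm $N^{\bigO(1)}$. These are the final sum and the scalings by $\Theta_\kappa^{-1}$, $\Theta_\kappa^{-2}$, and $\omega_{i,d,s}$.
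\item There are $\bigO(1)$ stages of entrywise multiplication.
\end{enumerate}
To justify the second item, note that each value of $\Theta_\kappa$ is a product of $L$ numbers from a fixed finite set of positive reals. A nonzero weight $\omega_{i,d,s}$ is a Taylor coefficient at $\tau_i$, of order at most $d$, of $\prod_{i'\ne i}(\tau-\tau_{i'})^{-e_{i'}}$, where the $e_{i'}\le d+1$ are the multiplicities of the nodes. Cauchy's estimate bounds it by $2^{\bigO(L)}=N^{\bigO(1)}$.

Thus all intermediate values, and the amplification of all rounding errors, are $N^{\bigO(1)}$. Fixed-point arithmetic with $\bigO(\log(N/\epsilon))$ bits gives an absolute error of at most $\epsilon$. The stored constants are built from roots of unity, Gaussian series in the rational number $\rho$, and the inverse of a fixed nonsingular matrix. They can be computed in time polynomial in the number of bits.

\section{Other slopes}\label{sec:other}
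The product of a simple kernel with $h(j+k)$ is a diagonally-scaled Hankel matrix. So Theorem~\ref{thm:main} gives a fast product for $f(\beta j-\alpha k)h(j+k)$ whenever $\theta<1$. This can be arranged for all coprime positive $\alpha$ and $\beta$. Take $\mu_i=4m_i-\frac12$, so that $\mu=8\gamma-\frac32$. Then~\eqref{eq:g} gives
\[
\theta\le\frac{4\gamma}{8\gamma-3/2}<0.56,\qquad q\le6\gamma^4.
\]
For fixed $\alpha$ and $\beta$, the cost is therefore $\bigO(N^{2-\delta})$ with $\delta=1/(2\log(6\gamma^4))$. Progressions correspond to $(\alpha,\beta)=(3,1)$, where a more careful choice of parameters does better.

\begin{corollary}\label{cor:AP}
The nonconstant four-term arithmetic progressions in a set $A\subset\{0,\ldots,N\}$ can be counted deterministically in $\bigO(N^{1.9})$ bit operations on a random-access machine.
\end{corollary}
\begin{proof}
A progression with first term $j$ and third term $k$ has second term $(j+k)/2$ and fourth term $(3k-j)/2$. Let $1_A$ be the indicator of $A$ on the rationals. Put $h(y)=1_A(y/2)$ and $f(y)=1_A(-y/2)$. Then
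\[
\sum_{j,k=0}^N1_A(j)\,f(j-3k)\,h(j+k)\,1_A(k)
\]
equals $\#A$ plus twice the number of increasing progressions in $A$. In the second row of Table~\ref{tab:parameters} we have $q=3^5$ and $\theta<3^{-1/2}$. So Theorem~\ref{thm:main} applies with some $\eta<0.9$. By Section~\ref{sec:precision}, arithmetic with $\bigO(\log N)$ bits finds the sum to within $1/3$, and rounding gives it exactly. The strict inequality absorbs the logarithmic factors.
\end{proof}

\section{A lower bound on the number of terms}\label{sec:lower}
A count of parameters on the whole matrix says nothing, since one term of~\eqref{eq:format} has more parameters than $H$. We count them on a small set of entries instead, much as Goldreich and Tal~\cite{GT} do for rigidity. The set is Ruzsa's example for the sums-differences problem (see~\cite{Lemm}).

\begin{theorem}\label{thm:lower}
For all complex $(N+1)\times(N+1)$ Hankel matrices outside a set of measure zero, every decomposition~\eqref{eq:format} has $K=\Omega(N^{0.42})$.
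\end{theorem}
\begin{proof}
Reverse the columns, so that the identity reads $f(j-k)=\sum_{r\le K}x_r(j)y_r(k)w_r(j+k)$. Choose $p$ with $27^p\le N<27^{p+1}$. Let $\mathcal E$ be the set of pairs $(j,k)$ with $3p$ ternary digits in which each of the digit pairs $(1,0)$, $(0,1)$, and $(1,1)$ occurs exactly $p$ times. Then $\#\mathcal E=\binom{3p}{p}\binom{2p}{p}$.

On $\mathcal E$, each of $j$, $k$, and $j+k$ takes only $\binom{3p}{p}$ values. The differences $j-k$ are all distinct, by uniqueness of balanced ternary expansions. Thus $\#\mathcal E$ independent values of $f$ are polynomial functions of $3K\binom{3p}{p}$ parameters. Such values form a set of measure zero unless
\[
3K\ge\binom{2p}{p}\ge\frac{4^p}{2p+1}.
\]
The theorem follows because $\log4/\log27>0.42$.
\end{proof}

\section*{Conclusion}
The Toeplitz-dot-Hankel method extends to Hankel factors of full rank once its rank one terms are replaced by diagonally-scaled Toeplitz matrices. The worst-case number of terms is between $\Omega(N^{0.42})$ and $\bigO(N^{0.85})$, and the upper bound gives a product in $\bigO(N^{1.85})$ operations. We have not determined the true exponent, and the lower bound concerns only exact decompositions of the form~\eqref{eq:format}. The block size $M$ in the proof is very large and the algorithm has not been implemented, so we make no claim about its speed at practical sizes.

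\begin{thebibliography}{99}
\bibitem{ALPPW} {\sc J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams}, {\em Finding hypercliques faster than brute force}, arXiv:2611.05082, 2026.
\bibitem{Bluestein} {\sc L. I. Bluestein}, {\em A linear filtering approach to the computation of discrete Fourier transform}, IEEE Trans. Audio Electroacoust., 18 (1970), pp.~451--455.
\bibitem{Chan} {\sc T. M. Chan, R. Itakura, Z. Ma, and Y. Yu}, {\em The 3-uniform hyperclique hypothesis is false}, arXiv:2611.06813, 2026.
\bibitem{CLP} {\sc E. Croot, V. F. Lev, and P. P. Pach}, {\em Progression-free sets in $\Z_4^n$ are exponentially small}, Ann. of Math., 185 (2017), pp.~331--337.
\bibitem{Dudek} {\sc B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. K\"unnemann, X. Mao, and M. Red\v{z}i\'c}, {\em Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection}, arXiv:2603.28843, 2026.
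\bibitem{DE} {\sc Z. Dvir and B. Edelman}, {\em Matrix rigidity and the Croot--Lev--Pach lemma}, arXiv:1708.01646, 2017.
\bibitem{DL} {\sc Z. Dvir and A. Liu}, {\em Fourier and circulant matrices are not rigid}, arXiv:1902.07334, 2019.
\bibitem{Fischer} {\sc N. Fischer}, {\em The hyperclique hypothesis is false}, arXiv:2611.03880, 2026.
\bibitem{GT} {\sc O. Goldreich and A. Tal}, {\em Matrix rigidity of random Toeplitz matrices}, Comput. Complexity, 27 (2018), pp.~305--350.
\bibitem{Lemm} {\sc M. Lemm}, {\em New counterexamples for sums-differences}, Proc. Amer. Math. Soc., 143 (2015), pp.~3863--3868.
\bibitem{Mumford} {\sc D. Mumford}, {\em Tata Lectures on Theta I}, Birkh\"auser, 1983.
\bibitem{TWO} {\sc A. Townsend, M. Webb, and S. Olver}, {\em Fast polynomial transforms based on Toeplitz and Hankel matrices}, Math. Comp., 87 (2018), pp.~1913--1934.
\bibitem{WY} {\sc D. Woodruff and S. Yekhanin}, {\em A geometric approach to information-theoretic private information retrieval}, SIAM J. Comput., 37 (2007), pp.~1046--1056.
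\end{thebibliography}
\end{document}
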